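# ON THE EXACT LOSS FROM REDUCING THE ALTERNATIVE IN DETECTION OF GAUSSIAN STOCHASTIC SEQUENCES

Claude

*Autonomous unpublished manuscript*

A Gaussian signal with $n$ independent components is to be detected in white Gaussian noise, its vector of intensities being known only to lie in a set $\mathcal E$. We ask by what factor the minimax miss probability drops when $\mathcal E$ is replaced by its best subset of at most $e^{Rn}$ points. If the false alarm probability is at most $1/2$ and is not exponentially small, the worst case over $\mathcal E$ is $e^{c(R)n+o(n)}$. The function $c(R)$ is found explicitly for all $R\ge0$, both for unbounded intensities and under any common upper bound on them. Signals of fixed intensity and unknown support are extremal.

## § 1. Introduction

**1. Hypotheses.** We observe $\mathbf y\in\mathbb R^n$ and test
$$\mathcal H_0:\ \mathbf y=\boldsymbol\xi,\qquad \mathcal H_1:\ \mathbf y=\mathbf s+\boldsymbol\xi,$$
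where all $\xi_i\sim\mathcal N(0,1)$ and $s_i\sim\mathcal N(0,\sigma_i^2)$ are independent. Put
$$x_i=\frac{y_i^2}2,\qquad \theta_i(\sigma)=\frac{\sigma_i^2}{1+\sigma_i^2},\qquad T(\sigma)=\sum_i\theta_i(\sigma),\qquad D(\sigma)=\sum_i\ln(1+\sigma_i^2).$$
The log-likelihood ratio is $r_\sigma(\mathbf x)=(\theta(\sigma),\mathbf x)-D(\sigma)/2$. Under $\mathcal H_0$ the vector $\mathbf x$ is distributed as $\mathbf X=(X_1,\dots,X_n)$, whose components are independent copies of a variable $X$ with density $e^{-x}/\sqrt{\pi x}$, $x>0$. The mean and variance of $X$ equal $1/2$. The symbols $\mathbf P,\mathbf E$ refer to $\mathcal H_0$, and $\mathbf P_\sigma$ to the alternative $\sigma$.

For a nonempty set $\mathcal E\subset\mathbb R^n_+$, the minimax miss probability is
$$\beta(\alpha,\mathcal E)=\inf_{\mathcal A:\ \mathbf P(\mathcal A)\ge1-\alpha}\ \sup_{\sigma\in\mathcal E}\mathbf P_\sigma(\mathcal A).$$

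**2. Loss of a reduction.** Burnashev [1] asked when $\mathcal E$ can be replaced by a smaller set $\mathcal E_0$ with the same value of $\beta$, or the same asymptotics of $\ln\beta$. He showed that points dominating other points can be discarded, gave sufficient conditions for one point to be enough, and reduced one continuum of alternatives to $n$ points [1, Propositions 1–3, Example 3]. One-point reductions are also studied for stationary signals in [2], and for general covariances and means in [3, 4]. These results describe sets for which nothing is lost. Here we determine how much must be lost in general.

For $0<\tau\le1$ let $\mathcal D_n(\tau)=\{\sigma:\theta_i(\sigma)\le\tau\text{ for all }i\}$. If $\tau<1$, this is the constraint $\sigma_i^2\le\tau/(1-\tau)$. If $\tau=1$, there is no constraint. The worst-case loss at rate $R\ge0$ is
$$L_n(R)=\sup_{\mathcal E\subset\mathcal D_n(\tau)}\ \inf_{\substack{\mathcal E_0\subset\mathcal E\\ 1\le|\mathcal E_0|\le e^{Rn}}}\ \ln\frac{\beta(\alpha,\mathcal E)}{\beta(\alpha,\mathcal E_0)}.$$

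**3. Main result.** Let $q(z)=1/(1+e^{-z})$, and let $h$ be the binary entropy in nats. For $0\le u\le1$ and $0<p<1$, define $b=b(u,p)$ by $\mathbf Eq(uX-b)=p$, and put
$$\mathcal I(u,p)=h(p)-\mathbf Eh\big(q(uX-b)\big).$$
This is the mutual information between $X$ and a bit that equals $1$ with probability $q(uX-b)$.

**Theorem.** *Fix $0<\tau\le1$ and $R\ge0$. Let $\alpha=\alpha_n\le1/2$ and $\ln\alpha_n=o(n)$. Then*
$$\lim_{n\to\infty}\frac{L_n(R)}n=c_\tau(R):=\max_{1/8\le p\le1/2}\int_0^1\big(\mathcal I(\tau v,p)-R\big)_+\frac{dv}{v^2}.\tag1$$

The function $c_\tau$ is convex and nonincreasing. It is positive exactly when $R<R_\tau:=\max_p\mathcal I(\tau,p)$. Numerical quadrature, which is not used in the proofs, gives $c_1(0)\approx0.055$ and $R_1\approx0.047$.

Thus the hardest single point can understate the miss probability by a factor of about $e^{0.055n}$, and by no larger exponential factor. Formula (1) gives the exact amount by which additional points can reduce this loss. No reduction method, however it chooses its subset, does better in the worst case.

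Related functionals of linear Gaussian processes occur in work on sparsification [5] and entropic transport [6], where the bounds hold up to absolute constants. I know of no earlier determination of the loss in the present problem, even for $R=0$.

In § 2 we express $\ln\beta(\alpha,\mathcal E)$ through finite subsets of $\mathcal E$. The example giving the lower bound in (1) is in § 3, and the upper bound is in § 4. For $R=0$, § 5 gives an explicit test and a bound valid for every $n$. The Appendix solves the one-dimensional extremal problem on which § 4 rests.

*Remark 1.* The theorem compares minimax values. It does not assert that a test optimal for $\mathcal E_0$ is good for $\mathcal E$. Exponentially small $\alpha$ and correlated signal components are not covered.

## § 2. The miss probability for an arbitrary set

**1. Concentration.** Call $\phi$ *admissible* if $|\phi(\mathbf x)-\phi(\mathbf x')|\le\sum_i|x_i-x_i'|$. The functions $r_\sigma$, their finite maxima, and the logarithms of finite mixtures of the $e^{r_\sigma}$ are admissible. The following estimate is standard.

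**Lemma 1.** *Put $\Delta(z)=C(\sqrt{nz}+z)$, with a suitable absolute constant $C$. For admissible $\phi,\phi_1,\dots,\phi_k$ and $z>0$,*
$$\mathbf P\{\pm(\phi-\mathbf E\phi)\ge\Delta(z)\}\le e^{-z},\qquad \mathbf E\max_j\phi_j\le\max_j\mathbf E\phi_j+\Delta(\ln k).$$

*Proof.* The $i$th martingale difference of $\phi(\mathbf X)$ is at most $X_i+1/2$ in absolute value. From $e^d\le1+d+d^2e^{|d|}/2$ we get $\ln\mathbf Ee^{\lambda(\phi-\mathbf E\phi)}\le C_0n\lambda^2$ for $|\lambda|\le1/2$. Both claims follow with $|\lambda|=\min\{1/2,\sqrt{z/n}\}$, taking $z=\ln k$ for the second. △

For finite nonempty $S$, and for arbitrary $\mathcal E$, define
$$M(S)=\mathbf E\max_{\sigma\in S}r_\sigma(\mathbf X),\qquad U(\mathcal E)=\sup_{S\subset\mathcal E}\big[M(S)-\ln|S|\big].$$
Lemma 1 gives
$$U(\mathcal E_1\cup\dots\cup\mathcal E_k)\le\max_jU(\mathcal E_j)+\Delta(\ln k).\tag2$$
Since $0\le\theta_i\le1$, we also have
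$$r_\sigma(\mathbf x)\le\sum_ix_i+M(\{\sigma\}).\tag3$$

**2. Lower bound.** Let $\nu$ be a finitely supported prior on $\mathcal E$, and put $\phi_\nu=\ln\sum_\sigma\nu(\sigma)e^{r_\sigma}$. If $\mathbf P(\mathcal A)\ge1/2$, then $\phi_\nu\ge\mathbf E\phi_\nu-\Delta(2)$ on a part of $\mathcal A$ of probability at least $1/4$. Hence, for $\alpha\le1/2$,
$$\ln\beta(\alpha,\mathcal E)\ge\mathbf E\phi_\nu-\Delta(2)-\ln4.\tag4$$
For $\nu$ uniform on $S$ we have $\mathbf E\phi_\nu\ge M(S)-\ln|S|$.

**3. Upper bound.** We use greedy selection, in the manner of Feinstein [7]. Put
$$\gamma=\frac\alpha{n+2},\qquad d=\Delta(\ln(1/\gamma)),\qquad A_k=U(\mathcal E)+d+k+1,\quad k=0,\dots,n.$$
If $|S|\le e^{k+1}$, then $\mathbf P\{\max_Sr_\sigma\ge A_k\}\le\gamma$ by Lemma 1.

For each $k$, keep selecting points $\sigma\in\mathcal E$ as long as the event $\{r_\sigma\ge A_k\}$ adds more than $\gamma e^{-k}$ to the probability of the union of the events already selected. By the preceding bound, fewer than $\lceil e^k\rceil$ steps are possible, and the final union $\mathcal B_k$ has probability at most $\gamma$. So the region
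$$\mathcal A=\Big\{\sum_ix_i\le n/2+d\Big\}\setminus\bigcup_{k=0}^n\mathcal B_k$$
has false alarm probability at most $\alpha$. For every $\sigma\in\mathcal E$ we have $\mathbf P(\mathcal A\cap\{r_\sigma\ge A_k\})\le\gamma e^{-k}$. Also $r_\sigma<A_n$ on $\mathcal A$, by (3). Therefore
$$\mathbf P_\sigma(\mathcal A)=\mathbf E[e^{r_\sigma};\mathcal A]\le e^{A_0}+\sum_{k<n}e^{A_k+1}\gamma e^{-k}\le3e^{A_0}.$$
We have proved

**Proposition 1.** *For every nonempty $\mathcal E$ and $0<\alpha\le1/2$,*
$$-\Delta(2)-\ln4\le\ln\beta(\alpha,\mathcal E)-U(\mathcal E)\le\Delta\Big(\ln\frac{n+2}\alpha\Big)+3.$$

Under the assumptions of the theorem, $\ln\beta(\alpha,\mathcal E)=U(\mathcal E)+o(n)$ uniformly in $\mathcal E$.

## § 3. An example. Lower bound for the loss

**1. The function $\mathcal I$.** Let $\psi(z)=\ln(1+e^z)$ and
$$\Gamma(u,p)=\min_b\{\mathbf E\psi(uX-b)+bp\}-h(p)-up/2.$$
The minimum is attained at $b(u,p)$, and $\Gamma=\partial_u\Gamma=0$ at $u=0$. Using $h(q(z))=\psi(z)-zq(z)$ and differentiating, we obtain
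$$\mathcal I=u\,\partial_u\Gamma-\Gamma,\qquad \partial_u\mathcal I=u\min_z\mathbf E\big[q'(uX-b)(X-z)^2\big]\in(0,u/8]\quad(u>0).\tag5$$
So $\mathcal I$ is strictly increasing in $u$, it is at most $u^2/16$, and
$$\Gamma(\tau,p)-\frac{\Gamma(\tau v,p)}v=\int_v^1\mathcal I(\tau z,p)\frac{dz}{z^2}.\tag6$$

**2. Example.** Fix $\tau<1$ and $p$, and put $m=\lfloor pn\rfloor$, $p_n=m/n$. Let $\mathcal E$ consist of all $\sigma$ with $\theta(\sigma)=\tau\omega$, where $\omega\in\{0,1\}^n$ has exactly $m$ ones. No point of $\mathcal E$ dominates another, so the monotone reduction of [1] leaves $\mathcal E$ unchanged. The number $K=(D(\sigma)-T(\sigma))/2$ is the same for all its points.

*The whole set.* Take $b=b(\tau,p_n)$. Given $\mathbf X$, let $N$ be the sum of independent bits with means $q(\tau X_i-b)$, and let $P_{\mathbf X}$ be its conditional law. If $e_j$ denotes the $j$th elementary symmetric polynomial in the numbers $e^{\tau X_i}$, then
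$$e_j=e^{bj}P_{\mathbf X}(j)\prod_i(1+e^{\tau X_i-b}).$$
For the uniform prior $\nu$, the bound $\ln\binom nm\le nh(p_n)$ now gives
$$\mathbf E\phi_\nu\ge-K+n\Gamma(\tau,p_n)+\mathbf E\ln P_{\mathbf X}(m).$$
Since $1/n\le e_{j+1}/e_j\le n\max_ie^{\tau X_i}$,
$$\ln P_{\mathbf X}(m)\ge\ln P_{\mathbf X}(N)-|N-m|\big(|b|+\ln n+\max_iX_i\big).$$
Here $N$ is binomial with mean $m$, and $-\mathbf E\ln P_{\mathbf X}(N)=H(N|\mathbf X)\le\ln(n+1)$. By the Cauchy–Schwarz inequality, $\mathbf E\ln P_{\mathbf X}(m)\ge-O(\sqrt n\ln n)$. Thus (4) yields
$$\ln\beta(\alpha,\mathcal E)\ge-K+n\Gamma(\tau,p)-o(n).\tag7$$

*Its subsets.* Let $0<v\le1$, $u=\tau v$ and $b=b(u,p_n)$. For each $\omega$ with $m$ ones,
$$\mathbf E\exp\Big\{u(\omega,\mathbf X)-bm-\sum_i\psi(uX_i-b)\Big\}=p_n^m(1-p_n)^{n-m}.$$
Summing over $S\subset\mathcal E$ and applying Jensen's inequality, we get
$$M(S)\le-K+\frac{\ln|S|+n\Gamma(\tau v,p_n)}v.$$
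Hence every $\mathcal E_0\subset\mathcal E$ with $|\mathcal E_0|\le e^{Rn}$ satisfies
$$U(\mathcal E_0)\le-K+n\Big[\frac{\Gamma(\tau v,p_n)}v+R\Big(\frac1v-1\Big)\Big].$$
By (6), (7) and Proposition 1, the loss is at least $n\int_v^1(\mathcal I(\tau z,p)-R)z^{-2}dz-o(n)$. Since $\mathcal I$ increases in its first argument, the supremum of this integral over $v$ is the integral in (1). The case $\tau=1$ follows on letting $\tau\uparrow1$. This gives

**Proposition 2.** *Under the assumptions of the theorem, $\liminf L_n(R)/n\ge c_\tau(R)$.*

*Remark 2.* In this example $|\ln\beta|=O(n)$. So if $R<R_\tau$ and $p$ maximizes (1), the asymptotic equality $\ln\beta(\alpha,\mathcal E_0)\sim\ln\beta(\alpha,\mathcal E)$ sought in [1] fails for every choice of subsets with at most $e^{Rn}$ points.

## § 4. Reduction of an arbitrary set. Upper bound for the loss

**1. A bound on information.** The following lemma is proved in the Appendix.

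**Lemma 2.** *For $0<u\le1$ and $1/8\le p\le1/2$ there is a number $\lambda(u,p)$ with the following property. Let $\mu$ be a finite nonzero measure on $[0,1]$, and let the conditional law of $\Theta$ given $X=x$ be proportional to $e^{u\theta x}\mu(d\theta)$. Then*
$$I(\Theta;X)\le\mathcal I(u,p)+\lambda(u,p)(\mathbf E\Theta-p).\tag8$$
*Moreover, $\lambda(u,1/8)\ge0\ge\lambda(u,1/2)$.*

If $p$ is the point of $[1/8,1/2]$ nearest to $p'\in[0,1]$, the sign conditions give
$$\lambda(u,p)(p'-p)\le0.\tag9$$
Applying (8) to measures on $\{0,1\}$, we see that the maximum in (1) may equally be taken over $0<p<1$.

**2. Choice of the subset.** Let $\mathcal E=\mathcal E_n\subset\mathcal D_n(\tau)$ be arbitrary. To bound the upper limit of the loss, we may pass to subsequences. By (2), at a cost of $o(n)$ we may assume that $T(\sigma)$ varies by at most $1$ on $\mathcal E$. We may also assume that $T(\sigma)/(n\tau)\to p'$. Let $p$ be the point of $[1/8,1/2]$ nearest to $p'$.

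For $t>0$ put $V(t)=\max\{v\le1:\mathcal I(\tau v,p)\le t\}$. This function is positive, continuous and nondecreasing. Fix $\varepsilon>0$ and define
$$\Psi(t)=t+\int_R^{\max(t,R)}\Big(\frac1{V(z)}-1+\varepsilon\Big)dz.$$
By Fubini's theorem,
$$\int_R^\infty\Big(\frac1{V(z)}-1\Big)dz=\int_0^1(\mathcal I(\tau v,p)-R)_+\frac{dv}{v^2}\le c_\tau(R).$$
Hence $t\le\Psi(t)\le t+c_\tau(R)+\varepsilon$ for $t\le1$.

Choose a finite $S\subset\mathcal E$ that maximizes, to within $1$, the quantity
$$F(S)=M(S)-n\Psi\big(n^{-1}\ln|S|\big).$$
By (3), a set that maximizes either $F$ or $M(S)-\ln|S|$ to within $1$ has $\ln|S|\le n/2+1$. Consequently, for $n\ge2$,
$$U(S)\ge F(S)\ge U(\mathcal E)-n(c_\tau(R)+\varepsilon)-2.\tag{10}$$

**3. Size of the subset.** We show that $t_n=n^{-1}\ln|S|$ has upper limit at most $R$. Suppose instead that $t_n\to t>R$ along a subsequence. Write $M=M(S)$ and fix
$$\kappa=\frac1{V(t)}+\frac\varepsilon2,\qquad \frac1\kappa<v<V(t),\qquad 0<\delta<t-R.$$
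Then $\mathcal I(\tau v,p)<t$, so we can fix $t'$ and $0<\gamma<\delta/4$ with
$$\max\{\mathcal I(\tau v,p),\,t-\delta\}+2\gamma<t'<t-2\gamma.$$
Put $\eta=\gamma\min\{1,v\kappa-1\}/3$ and $j=\lceil\gamma n\rceil$. Below, $n$ is large, and *negligible* means exponentially small in $n$.

We have $\Psi'\ge\kappa$ on $[t_n-\delta,t_n]$. By the choice of $S$, for $0\le k\le\delta n$ and nonempty $S'\subset S$,
$$|S'|\le e^{-k}|S|\quad\Longrightarrow\quad M(S')\le M-\kappa k+1.\tag{11}$$

*Few points are close to the maximum.* For an integer $0\le k\le\delta n$ let
$$S_k(\mathbf x)=\{\sigma\in S:r_\sigma(\mathbf x)\ge M-\kappa k+\eta n\}.$$
Draw $\lfloor e^{-k}|S|\rfloor$ points from $S$ independently and uniformly. If $|S_k(\mathbf x)|\ge e^k$, the sample meets $S_k(\mathbf x)$ with probability at least $1-e^{-1/2}$. But by (11) and Lemma 1, any fixed sample meets $S_k(\mathbf X)$ with negligible probability, uniformly in the sample and in $k$. Therefore the event $\mathcal G$ defined by
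$$|S_k(\mathbf X)|<e^k\ \ (0\le k\le\delta n),\qquad \max_Sr_\sigma\ge M-\eta n,\qquad \max_iX_i\le\eta n$$
has a negligible complement.

*A random point near the maximum.* Put
$$\widetilde S(\mathbf x)=\{\sigma\in S:r_\sigma(\mathbf x)\ge M-\kappa\delta n/2\}.$$
Given $\mathbf X$, draw $J$ from $\widetilde S(\mathbf X)$ with probabilities proportional to $e^{vr_\sigma(\mathbf X)}$. If that set is empty, take a fixed point of $S$.

On $\mathcal G$ the total weight is at least $e^{v(M-\eta n)}$. Also $\widetilde S\subset S_{\lfloor\delta n\rfloor}$, so the weight outside $S_j$ is at most
$$\sum_{k>j}e^ke^{v(M-\kappa(k-1)+\eta n)}=O\big(e^{v(M+\eta n)-(v\kappa-1)j}\big).$$
The ratio of the two is $O(e^{-\eta n})$. Thus, up to negligible probability, $J$ lies in $S_j(\mathbf X)$ and this set has fewer than $e^j$ elements. Since $\ln|S|\le n$, it follows that
$$H(J|\mathbf X)\le\gamma n+O(1),\qquad \mathbf P\{r_J(\mathbf X)\ge M-\kappa j\}\to1.\tag{12}$$

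*The point $J$ carries little information.* Let $\mathbf X^{(i)}$ be $\mathbf X$ with its $i$th coordinate replaced by $0$. By the chain rule and the independence of the $X_i$,
$$I(J;\mathbf X)\le\sum_iI(J;X_i\mid\mathbf X^{(i)}).$$
This erasure bound is familiar from the analysis of learning algorithms [8].

Define $J_i$ like $J$, with the same weights $e^{vr_\sigma(\mathbf X)}$, but on the set $\widetilde S(\mathbf X^{(i)})$. On $\mathcal G$,
$$S_j(\mathbf X)\subset\widetilde S(\mathbf X^{(i)})\subset\widetilde S(\mathbf X).$$
So $J$ and $J_i$ can be coupled to differ with negligible probability. By Fano's inequality, replacing $J$ by $J_i$ changes the $i$th term of the sum negligibly.

Given $\mathbf X^{(i)}$, the set from which $J_i$ is drawn is fixed, and the weights depend on $X_i$ only through $e^{v\theta_i(\sigma)X_i}$. The variable $\Theta=\theta_i(J_i)/\tau$ is therefore sufficient for $X_i$, and it satisfies the assumption of Lemma 2 with $u=\tau v$. Apply (8) conditionally, average, and sum over $i$. Since
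$$\frac1{n\tau}\sum_i\mathbf E\theta_i(J_i)=\frac{\mathbf ET(J)}{n\tau}+o(1)\to p',$$
inequality (9) gives
$$I(J;\mathbf X)\le n\mathcal I(\tau v,p)+o(n).\tag{13}$$

*Contradiction.* By (12) and (13), $H(J)\le n(t'-\gamma)$. The set $S'=\{\sigma:\mathbf P(J=\sigma)\ge e^{-nt'}\}$ has at most $e^{nt'}$ points. By Markov's inequality, $\mathbf P(J\in S')\ge\gamma/t'$. In view of (12), the event $\max_{S'}r_\sigma\ge M-\kappa j$ has probability bounded away from zero. Lemma 1 then gives
$$M(S')\ge M-\kappa\gamma n-O(\sqrt n).$$
But (11), with $k=n(t_n-t')$, gives $M(S')\le M-2\kappa\gamma n+1$. This is a contradiction.

Hence $S$ splits into $e^{o(n)}$ parts of at most $e^{Rn}$ points each. By (2) and (10), one part $\mathcal E_0$ satisfies
$$U(\mathcal E_0)\ge U(\mathcal E)-n(c_\tau(R)+\varepsilon)-o(n).$$
As $\varepsilon$ is arbitrary, Proposition 1 yields

**Proposition 3.** *Under the assumptions of the theorem, $\limsup L_n(R)/n\le c_\tau(R)$.*

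Propositions 2 and 3 prove the theorem.

*Remark 3.* By (5), $c_\tau(R)\le(\tau/4-\sqrt R)_+^2$. Since $\mathcal I(u,1/2)\sim u^2/16$ as $u\to0$, this bound is exact up to $o(\tau^2)$ for weak signals, that is, when $\tau\to0$ with $R/\tau^2$ fixed.

## § 5. Reduction to a single point

For $R=0$ one test serves all sets. Put $\ell_w(x)=1-w+we^{\tau(x-1/2)}$. A change of variable in the definition of $\Gamma$ gives
$$\Gamma(\tau,p)=\min_{0<w<1}\Big\{\mathbf E\ln\ell_w(X)+p\ln\frac pw+(1-p)\ln\frac{1-p}{1-w}\Big\}.$$
Taking $w=p$ shows that $\Gamma(\tau,p)\le\mathbf E\ln\ell_p$. Conversely, each $w$ is the minimizer for some $p$, and for that $p$ we have $\mathbf E\ln\ell_w\le\Gamma(\tau,p)$. By (6),
$$c_\tau(0)=\max_p\Gamma(\tau,p)=\max_w\mathbf E\ln\ell_w(X).$$

The last maximum is attained at an interior point, because $\mathbf Ee^{\pm\tau(X-1/2)}>1$. Let $\ell$ be the maximizing function. As for log-optimal portfolios [9, Ch. 16], stationarity gives $\mathbf E[e^{\theta(X-1/2)}/\ell(X)]=1$ for $\theta=0$ and $\theta=\tau$. By convexity, this expectation is at most $1$ for all $\theta\in[0,\tau]$.

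Put $A=nc_\tau(0)+\Delta(\ln(1/\alpha))$ and $\mathcal A=\{\sum_i\ln\ell(x_i)\le A\}$. By Lemma 1, $\mathbf P(\mathcal A)\ge1-\alpha$. For $\sigma\in\mathcal D_n(\tau)$,
$$\mathbf P_\sigma(\mathcal A)\le e^A\,\mathbf E\frac{e^{r_\sigma(\mathbf X)}}{\prod_i\ell(X_i)}\le e^{A+\mathbf Er_\sigma}.$$
Comparing this with (4) for a one-point prior, we obtain

**Proposition 4.** *For every $n$ and $0<\alpha\le1/2$, the test $\mathcal A$ has false alarm probability at most $\alpha$. Simultaneously for all $\sigma\in\mathcal D_n(\tau)$,*
$$\mathbf P_\sigma(\mathcal A)\le4\exp\{nc_\tau(0)+\Delta(\ln(1/\alpha))+\Delta(2)\}\,\beta(\alpha,\{\sigma\}).$$

This is a guarantee of the competitive minimax type introduced in [10]. By Proposition 2, no test improves the constant $c_\tau(0)$ when $\ln\alpha=o(n)$.

## APPENDIX

We prove Lemma 2. Put $Z=uX$ and $\rho=1/u\ge1$, so that the density $f$ of $Z$ is proportional to $z^{-1/2}e^{-\rho z}$. Let $b_0=b(u,p)$, and define $a$, $\bar z$ and $\lambda=\lambda(u,p)$ by
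$$q(a-b_0)=p,\qquad \bar z=\frac{\mathbf E[Zq'(Z-b_0)]}{\mathbf Eq'(Z-b_0)},\qquad \lambda=\bar z-a.$$

**1. Linearization.** Let $\phi(z)=\ln\int e^{\theta z}\mu(d\theta)$, and let $P_z$ be the law of $\Theta$ given $Z=z$. The mutual information is at most the mean divergence of $P_Z$ from the fixed law $P_a$. Since $\mathbf E\Theta=\mathbf E\phi'(Z)$,
$$I(\Theta;Z)-\lambda\mathbf E\Theta\le\mathbf E\big[\phi(a)-\phi(Z)+(Z-\bar z)\phi'(Z)\big].\tag{14}$$
For $\phi(z)=\psi(z-b_0)$ equality holds, and both sides equal $\mathcal I(u,p)-\lambda p$.

We use the exponential representation of Pick functions [11], in the following form. If $0<\operatorname{Im}z<\pi$, every $e^{\theta z}$ has argument in $[0,\operatorname{Im}z]$, and hence so does their $\mu$-integral, which is nonzero. Thus $\operatorname{Im}\phi$ is harmonic in this strip, lies in $[0,\pi]$, and vanishes on the real axis. Poisson's formula for the strip gives a measurable function $0\le k\le1$ with
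$$\operatorname{Im}\phi(z+iy)=\frac12\int\frac{k(b)\sin y\,db}{\cosh(z-b)+\cos y},\qquad z\in\mathbb R.$$
Differentiating at $y=0$, we get $\phi'(z)=\int k(b)q'(z-b)\,db$. The function $\psi(z-b_0)$ corresponds to $k=\mathbf 1_{\{b>b_0\}}$.

The right side of (14) now equals $\int k(b)W(b)\,db$, where
$$W(b)=\mathbf E\big[q(a-b)-q(Z-b)+(Z-\bar z)q'(Z-b)\big],\qquad W(b_0)=0.$$
So (8) follows if $W(b)/q'(\bar z-b)$ is increasing in $b$.

The number $w=1-q(\bar z-b)$ increases with $b$, and
$$\zeta_w(t):=\frac{1-e^{-t}}{1-w(1-e^{-t})}=\frac{q(\bar z-b+t)-q(\bar z-b)}{q'(\bar z-b)},\qquad \partial_w\zeta_w=\zeta_w^2.$$
With $t=Z-\bar z$, we have $W(b)/q'(\bar z-b)=\zeta_w(a-\bar z)+\mathbf E[t\zeta_w'(t)-\zeta_w(t)]$. Differentiating in $w$, we see that it suffices to prove
$$\mathbf EG(Z-\bar z)>0\quad(0<w<1),\qquad G(t)=2t\zeta_w(t)\zeta_w'(t)-\zeta_w(t)^2.\tag{15}$$

**2. Location of $\bar z$.** We show that
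$$\frac1{1+2\rho}\le\bar z\le\frac54.\tag{16}$$
Since $q(-b_0)\le p\le1/2$, we have $b_0\ge0$. Also $b_0\le3$, because
$$\mathbf Eq(Z-3)\le\mathbf E\min\{1,e^{X-3}\}\le\frac{7e^{-3}}{\sqrt{3\pi}}<\frac18.$$
The number $\bar z$ is the mean of the density proportional to $z^{-1/2}e^{-\rho z}q'(z-b_0)$. By monotonicity of likelihood ratios, this mean increases with $b_0$ and decreases with $\rho$.

For the upper bound, take $b_0=3$ and $\rho=1$. The density is then proportional to $z^{-1/2}g(z)$, where $g(z)=(1-q(z-3))^2/q(3)^2$ is log-concave and $g(0)=1$. Its integral is
$$m=\int_0^\infty g=\frac{\ln(1+e^3)-q(3)}{q(3)^2}<\frac52.$$
The difference $g(z)-e^{-z/m}$ has integral zero and sign pattern $+,-$. Its integral against $z^{1/2}$ is therefore nonpositive, and its integral against $z^{-1/2}$ is nonnegative. So the mean is at most $m/2<5/4$.

For the lower bound, take $b_0=0$, and let $m_1,m_2$ be the first two moments of the density. Integration by parts shows that the mean of $z(\rho+\tanh(z/2))$ is $1/2$. Hence $\rho m_1+m_2/2\ge1/2$. The ratio of our density to the gamma density of shape $1/2$ and mean $m_1$ is log-concave. Their difference thus has sign pattern $-,+,-$, which gives $m_2\le3m_1^2$. Finally, $2\rho m_1+3m_1^2\ge1$ and $\rho\ge1$ imply $m_1\ge1/(1+2\rho)$.

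**3. Proof of (15).** Write $G=\zeta_w^2(2\chi-1)$, where $\chi=t\zeta_w'/\zeta_w$. Then
$$\frac1{\chi(t)}=(1-w)\frac{e^t-1}t+w\frac{1-e^{-t}}t.\tag{17}$$
This function is convex, tends to infinity as $t\to\infty$, and is at most $(e^{|t|}-1)/|t|<2$ for $|t|\le5/4$. So there is $t_1>5/4$ with $G\ge0$ on $[-5/4,t_1]$ and $G\le0$ on $[t_1,\infty)$.

Up to a positive factor, the expectation in (15) is $E_-+E_+$, where $E_-$ and $E_+$ are the integrals of $G(t)(\bar z+t)^{-1/2}e^{-\rho t}$ over $(-\bar z,0)$ and $(0,\infty)$. By (16), $E_-\ge0$. By the sign pattern of $G$,
$$E_+\ge(\bar z+t_1)^{-1/2}e^{-(\rho-1)t_1}\int_0^\infty G(t)e^{-t}dt.$$
Integrate by parts and expand in powers of $w$. With $H_j=1+\dots+1/j$,
$$\int_0^\infty Ge^{-t}dt=\int_0^\infty(t-2)\zeta_w^2e^{-t}dt=\sum_{k\ge0}\frac{(k+1)(H_{k+3}-2)}{k+3}w^k=-\frac1{18}+\frac w{24}+\frac{17w^2}{100}+\cdots$$
All coefficients after the first are positive. For $w\ge1/2$ the first three terms already have a positive sum, which proves (15) in this case.

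Let $w<1/2$. The same series gives
$$E_+\ge-\frac{\sqrt{4/5}}{18}\,e^{-5(\rho-1)/4}>-\frac1{20}\,e^{-5(\rho-1)/4}.$$
For $0\le s\le5/4$ we have $|\zeta_w(-s)|\ge2\tanh(s/2)\ge s(1-s^2/12)$ and $\chi(-s)\ge s/\sinh s\ge1-s^2/6$. Hence
$$G(-s)e^{\rho s}\ge s^2\Big(1-\frac{s^2}6\Big)\Big(1-\frac{s^2}3\Big)e^s\ge s^2.$$
The last step holds because the factor multiplying $s^2$ is log-concave and is at least $1$ at both endpoints. Using (16),
$$E_-\ge\int_0^{\bar z}\frac{s^2\,ds}{\sqrt{\bar z-s}}=\frac{16}{15}\bar z^{5/2}>(1+2\rho)^{-5/2}.$$
The function $(1+2\rho)^{-5/2}e^{5(\rho-1)/4}$ is smallest at $\rho=3/2$, where it equals $e^{5/8}/32>1/20$. Thus $E_-+E_+>0$, and (8) is proved.

**4. Signs of $\lambda$.** Now put $t=Z-a$ and $w=1-p$, and note that $a>0$. Then $\mathbf E\zeta_w(t)=0$, and $\lambda$ has the sign of $\mathbf E[t\zeta_w'(t)]=\mathbf E[\zeta_w\chi]$.

Let $p=1/2$. Then $\zeta_w(t)=2\tanh(t/2)$ and $\chi(t)=t/\sinh t$. The function $d(t)=f(a+t)-f(a-t)$ is negative on $(0,a)$ and positive on $(a,\infty)$, and $\int_0^\infty\zeta_wd\,dt=0$. As $\chi$ decreases on $(0,\infty)$,
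$$\mathbf E[\zeta_w\chi]=\int_0^\infty\zeta_w(t)\,d(t)\big(\chi(t)-\chi(a)\big)dt\le0.$$

Let $p=1/8$, so that $w=7/8$. The convex function (17) equals $1$ at zero and has negative slope there. Hence $\zeta_w(\chi-1)$ is nonnegative up to some positive point and nonpositive beyond it. Since $f(a+t)e^t$ decreases for $t\ge0$, the expectation $\mathbf E[\zeta_w(\chi-1)]$ is at least a positive multiple of
$$\int_0^\infty(t\zeta_w'-\zeta_w)e^{-t}dt=\int_0^\infty(t-2)\zeta_we^{-t}dt=\frac{-\mathrm{Li}_2(-7)-2\ln8+7/8}{w^2}.$$
The inversion formula for the dilogarithm gives $-\mathrm{Li}_2(-7)>\pi^2/6+\tfrac12\ln^27-\tfrac17>3.39$, while $2\ln8-7/8<3.29$. Hence $\lambda(u,1/8)>0$. △
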